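# Lower-C¹ representation of approximate convexity: the Banach space case

Claude

*Autonomous unpublished manuscript*

**Abstract** In finite dimensions, a locally Lipschitz function is approximately convex exactly when it is locally the maximum of a compact family of C¹ functions. This paper examines what remains of this theorem in Banach spaces. In every separable space, locally Lipschitz directionally approximately convex functions admit such a representation, with weak*-continuous derivatives. This fails in every nonseparable space with a fundamental biorthogonal system, Hilbert spaces included. For lower semicontinuous functions, the version with uniformly equicontinuous derivatives holds precisely in superreflexive spaces, and the version with norm-equicontinuous derivatives holds in a separable space precisely when it is Asplund. Finally, we construct a Hilbert subspace of $C[0,1]$ whose squared norm has no C¹ extension.

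**Key words** Approximate convexity, lower-C¹ function, submonotone operator, superreflexive space, Asplund space, smooth extension.

**AMS Subject Classification** *Primary* 26B25; 49J52; *Secondary* 46B20; 46T20.

## 1 Introduction

A lower semicontinuous convex function is a supremum of affine functions. The first order counterpart of this fact goes back to Spingarn [17]: a locally Lipschitz function on $\mathbb R^n$ has a submonotone Clarke subdifferential if, and only if, it is lower-C¹. Daniilidis and Georgiev [2] identified these functions with the locally Lipschitz approximately convex functions of Ngai, Luc and Théra [13]. Daniilidis, Jules and Lassonde [3] then proved that (directional) approximate convexity is equivalent to (directional) submonotonicity for all lower semicontinuous functions on all Banach spaces. They proposed directional approximate convexity as the infinite dimensional counterpart of the lower-C¹ property, but their theorem does not produce a representation by smooth functions.

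The closest earlier representation results are those of Duda and Zajíček [6]. They concern superreflexive spaces and functions that are semiconvex with a general modulus, which is a uniform form of approximate convexity. See also [9, 14, 15] for related classes of functions.

We treat the representation problem for the directional, the uniform and the ordinary notion of approximate convexity. Each turns out to depend on a different property of the space.

- In every separable space, the locally Lipschitz directionally approximately convex functions are exactly the local maxima of compact families of Gâteaux smooth functions (Theorem 4). Among spaces with a fundamental biorthogonal system, which include all reflexive spaces and $\ell_\infty$, this characterizes separability (Theorem 5).
- The uniform representation theorem holds in a Banach space if, and only if, the space is superreflexive (Theorems 6 and 7). Thus the assumption on the space in [6] is necessary.
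- The ordinary representation theorem holds in separable Asplund spaces and in superreflexive spaces, and fails in every non-Asplund space (Theorems 6 and 8).

The positive results in the last two items cover lower semicontinuous functions. The three counterexamples are Lipschitz, and they rule out smooth families of any shape, concave or not. We do not settle the directional problem in spaces without a fundamental biorthogonal system, nor the ordinary problem in Asplund spaces that are neither separable nor superreflexive.

In the last section we show that a lower semicontinuous approximately convex function may have no C¹ support at any point. The example also shows that a C¹ function on a closed subspace of a separable Banach space need not have a C¹ extension (Theorem 9). Such extensions always exist when the dual is separable [1].

## 2 Convexity defect and suprema of smooth functions

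In what follows, $X$ is a real Banach space with unit sphere $S_X$, and $B(x,r)$ is a closed ball. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, and $\partial_Cf$ is the Clarke subdifferential. We write
$$\Delta_hf(x):=f(x+h)+f(x-h)-2f(x).$$
The *convexity defect* $D_f(x,y)$ is the least $c\in[0,+\infty]$ such that
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+c\,t(1-t)\quad\text{for all }t\in(0,1).$$
The function $f$ is:

- *approximately convex at* $z$ if $D_f(x,y)/\|x-y\|\to0$ as $x,y\to z$;
- *directionally approximately convex at* $z$ if, for each $d\in S_X$, this quotient tends to $0$ as $x,y\to z$ and $(x-y)/\|x-y\|\to d$;
- *uniformly approximately convex* on a ball if the quotient tends to $0$ as $\|x-y\|\to0$ with $x,y$ in that ball.

Clearly $D_{f+g}\le D_f+D_g$ and $D_{\sup f_i}\le\sup D_{f_i}$. Suppose that, on a convex set, $H$ is convex in its first variable and $L$-Lipschitz in its second. Writing $H(z,z)\le tH(x,z)+(1-t)H(y,z)$ at $z=tx+(1-t)y$, we see that $h(x):=H(x,x)$ satisfies
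$$D_h(x,y)\le2L\|x-y\|.\tag{1}$$
In particular, (1) holds for every $L$-Lipschitz $h$.

If $f$ is directionally approximately convex at $x$, then $\partial_Cf(x)$ equals the Hadamard subdifferential [3, Corollary 3.1]. Letting a point of the segment $[x,y]$ tend to $x$ in the definition of $D_f$, we get
$$f(x)+\langle x^*,y-x\rangle\le f(y)+D_f(x,y)\quad\text{for all }x^*\in\partial_Cf(x),\ y\in X.\tag{2}$$

**Definition 1 (Smooth suprema)** A family $\Phi$ of continuous Gâteaux differentiable functions on an open set $V$ is:

- *equi-T¹* if, for each $h\in X$, the functions $\langle\varphi'(\cdot),h\rangle$, $\varphi\in\Phi$, are equicontinuous at each point of $V$;
- *equi-C¹* if the maps $\varphi':V\to X^*$ are norm-equicontinuous at each point of $V$;
- *uniformly equi-C¹* if these maps are uniformly equicontinuous on $V$.

Accordingly, $f$ is *lower-T¹*, *lower-C¹* or *uniformly lower-C¹ near* $x_0$ if it is the supremum of such a family on an open ball centered at $x_0$.

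The name lower-T¹ is borrowed from Penot [15]. None of these notions depends on the choice of an equivalent norm.

**Proposition 2 (Approximate convexity of smooth suprema)** *The supremum of an equi-T¹ (equi-C¹, uniformly equi-C¹) family on an open ball is directionally approximately convex (approximately convex, uniformly approximately convex) on that ball.*

**Proof.** By the mean value theorem,
$$D_\varphi(x,y)\le\sup_{a,b\in[x,y]}\langle\varphi'(a)-\varphi'(b),x-y\rangle.$$
This settles the last two cases. In the first case, let $a_n,b_n\to z$ and $\varphi_n\in\Phi$. The sequence $\varphi_n'(a_n)-\varphi_n'(b_n)$ is weak*-null, hence bounded. So its values on any convergent sequence of directions tend to $0$. ∎

The next lemma places small copies of many functions inside a single one. Recall that a system $(e_i,e_i^*)_{i\in I}$ is *biorthogonal* if $\langle e_i^*,e_j\rangle=\delta_{ij}$. We call it *bounded* if $\|e_i\|=1$ and $\sup\|e_i^*\|<\infty$. Every infinite dimensional space has an infinite bounded biorthogonal system, since it contains a basic sequence.

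**Lemma 3 (Gluing)** *Suppose $X$ has a bounded biorthogonal system indexed by $I$. Let $h_i:X\to\mathbb R$ be $K$-Lipschitz with $h_i(0)=0$, let $0<r_i\le1\le R_i$, and put $\lambda_i:=r_i/R_i$. There are a constant $C$, points $p_i$ with $\|p_i\|=Cr_i$, and continuous affine functions $a_i$ such that*
$$f:=\sup_i f_i,\qquad f_i(x):=a_i(x)+\lambda_ih_i\big((x-p_i)/\lambda_i\big),$$
*has the following properties.*

(a) *$f$ is Lipschitz, and $f=f_i$ on $B(p_i,r_i)$.*

(b) *Assume that each $h_i$ vanishes near $0$ and that $f$ is lower-C¹ near $0$. Then there is $r>0$ such that, whenever $r_i<r$ and $\gamma>0$, some C¹ function $\varphi$ on a neighborhood of $B(0,R_i)$ satisfies*
$$\varphi(0)>-\gamma,\qquad\varphi\le h_i\ \text{ and }\ \|\varphi'\|\le1/4\ \text{ on }B(0,R_i).\tag{3}$$
*If $f$ is uniformly lower-C¹ near $0$, then $\varphi'$ can be taken with a modulus of continuity independent of $i$ and $\gamma$.*

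**Proof.** (a) Put $M:=\sup\|e_i^*\|$, $C:=2M+1$, $A:=2K(C+1)$, and
$$p_i:=Cr_ie_i,\qquad a_i:=Ae_i^*-KCr_i.$$
The $f_i$ are equi-Lipschitz and $f_i(x)\le A\langle e_i^*,x\rangle+K\|x\|$, so $f$ is finite and Lipschitz. On $B(p_i,r_i)$, for $j\ne i$,
$$f_j\le\big(AM+K(C+1)\big)r_i=\big(A(C-M)-K(C+1)\big)r_i\le f_i.$$

(b) Let $f=\sup\Phi$ on $V$. Choose $r$ so that $B(0,(C+1)r)\subset V$ and the derivative of each member of $\Phi$ oscillates by at most $1/16$ on this ball. If $r_i<r$, then on $B(0,R_i)$ the function $h_i$ is the supremum of the functions
$$\varphi(x):=\lambda_i^{-1}(\psi-a_i)(p_i+\lambda_ix),\qquad\psi\in\Phi.$$
Take $\rho\in(0,1]$ with $h_i=0$ on $B(0,\rho)$, and choose $\varphi$ with $\varphi(0)>-\min\{\gamma,\rho/8\}$. Since $\varphi\le0$ on $B(0,\rho)$, we have $\|\varphi'(0)\|\le1/8+1/16$, and (3) follows. The last assertion holds because $\lambda_i\le1$. ∎

## 3 Representation of directionally approximately convex functions

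**Theorem 4 (Spingarn's theorem in separable spaces)** *Let $X$ be separable and let $f$ be locally Lipschitz on an open set $U$. The following are equivalent:*

(i) *$f$ is directionally approximately convex at each point of $U$;*

(ii) *$f$ is lower-T¹ near each point of $U$;*

(iii) *each point of $U$ has an open neighborhood $V$ on which $f=\max_{s\in S}g_s$, where $S$ is a compact metric space, each $g_s$ is Gâteaux differentiable, and $g_s(x)$ and $\langle g_s'(x),h\rangle$ are jointly continuous in $(s,x,h)\in S\times V\times X$.*

*Moreover, the $g_s$ can be taken concave and equi-Lipschitz.*

**Proof.** Compactness gives (iii) ⇒ (ii), and Proposition 2 gives (ii) ⇒ (i).

Assume (i). We may suppose that $f$ is $1$-Lipschitz on an open ball $V\subset U$ around the given point. Every separable space has an equivalent uniformly Gâteaux differentiable norm [5, Section II.6]. So we may also suppose that, for each $h\in X$ and $\rho>0$,
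$$t^{-1}\Delta_{th}\|\cdot\|(v)\to0\quad\text{as }t\searrow0,\text{ uniformly for }\|v\|\ge\rho.\tag{4}$$
For each $x\in V$ fix $x^*\in\partial_Cf(x)$ and put
$$e(x,y):=f(x)+\langle x^*,y-x\rangle-f(y).$$
The function $e(x,\cdot)$ is $2$-Lipschitz on $V$ and vanishes at $x$.

*Step 1: domination by norms.* Let $\{0\}=F_0\subset F_1\subset\cdots$ be finite dimensional subspaces with dense union, and set
$$q_n(v):=\operatorname{dist}(v,F_n)+2^{-n}\|v\|.$$
These norms decrease pointwise to $0$, and $q_0=2\|\cdot\|$.

Fix $z\in V$ and $n\ge1$. By (2) and the compactness of the unit sphere of $F_n$, we have $e(x,x+u)\le2^{-n}\|u\|$ for $x$ near $z$ and small $u\in F_n$. Take for $u$ a point of $F_n$ nearest to $y-x$, so that $\|u\|\le2\|y-x\|$. This gives
$$e(x,y)\le2q_n(y-x)\tag{5}$$
for all $x,y$ in a neighborhood of $z$.

Let $r_n(x)$ be the largest $r\le2^{-n}$ such that (5) holds for all $y\in V\cap B(x,r)$, and put $r_0(x):=+\infty$. The sequence $r_n(x)$ is nonincreasing and tends to $0$. By the preceding paragraph, each function $r_n$ is locally bounded away from $0$ on $V$.

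*Step 2: convex majorants.* Define
$$G_x(v):=\sup_{n\ge0}\big(4q_n(v)-2^{1-n}r_{n+1}(x)\big)_+.$$
This function is convex, $8$-Lipschitz and zero at $0$. If $r_{n+1}(x)<\|v\|\le r_n(x)$, then $q_n(v)\ge2^{-n}r_{n+1}(x)$, so $G_x(v)\ge2q_n(v)$. Hence
$$e(x,y)\le G_x(y-x)\quad\text{for all }x,y\in V.$$
For $m\ge1$, the terms with $n<m$ vanish on $B(0,2^{-m-1}r_m(x))$. On that ball, therefore,
$$|G_x(v)-G_x(v')|\le4q_m(v-v').\tag{6}$$

*Step 3: smoothing.* Let $(h_j)_{j\ge1}$ be dense in $S_X$. Let $\tau_j$ be independent random variables, uniform on $[-1,1]$, and put
$$\xi:=\sum_j2^{-j}\tau_jh_j,\qquad\psi_x(v):=\mathbb E\,G_x(v+\|v\|\xi).$$
The function $(v,s)\mapsto\mathbb E\,G_x(v+s\xi)$ is convex and even in $s$, hence nondecreasing in $s\ge0$. Thus $\psi_x$ is convex and $\psi_x\ge G_x$. It is also $16$-Lipschitz and zero at $0$.

By (6), on $B(0,2^{-m-2}r_m(x))$ we have
$$|\psi_x(v)-\psi_x(v')|\le\tilde q_m(v-v'),\qquad\tilde q_m(h):=4q_m(h)+4\|h\|\,\mathbb E\,q_m(\xi).\tag{7}$$
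Since $\tilde q_m\to0$ pointwise, $\psi_x$ has Gâteaux derivative $0$ at $0$.

We claim that, for each $h\in X$ and $\rho>0$,
$$t^{-1}\Delta_{th}\psi_x(v)\to0\quad\text{as }t\searrow0,\text{ uniformly for }x\in V,\ \|v\|\ge\rho.\tag{8}$$
As the $\psi_x$ are equi-Lipschitz, it suffices to treat $h=h_k$. Let $a\in[-1,1]$ be the derivative of the norm at $v$ in the direction $h$, and put $w:=v+\|v\|\xi$. The two numbers $\|v\pm th\|-(\|v\|\pm ta)$ are nonnegative, and their sum is $\Delta_{th}\|\cdot\|(v)$. Hence
$$\Delta_{th}\psi_x(v)\le\mathbb E\,\Delta_{t(h+a\xi)}G_x(w)+8\Delta_{th}\|\cdot\|(v).$$
Since $u\mapsto\Delta_uG_x(w)$ is continuous, convex and even,
$$\Delta_{t(h+a\xi)}G_x(w)\le\tfrac12\Delta_{2th_k}G_x(w)+\sum_j2^{-j-1}\Delta_{2th_j}G_x(w).$$
A convex $8$-Lipschitz function $\kappa$ on $\mathbb R$ satisfies
$$\int_{\mathbb R}\Delta_t\kappa=t^2\big(\kappa'(+\infty)-\kappa'(-\infty)\big)\le16t^2.$$
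Integrating first in $\tau_j$, we therefore obtain
$$\mathbb E\,\Delta_{th_j}G_x(w)\le\min\{16t,\ 2^{j+3}t^2/\rho\}.$$
Now (8) follows from (4) and dominated convergence for the series.

By (8) and convexity, $\psi_x$ is Gâteaux differentiable everywhere, and
$$0\le\frac{\psi_x(v+th)-\psi_x(v)}t-\langle\psi_x'(v),h\rangle\le\frac{\Delta_{th}\psi_x(v)}t.\tag{9}$$

*Step 4: equicontinuity.* Let $\Phi$ consist of the concave $17$-Lipschitz functions
$$y\mapsto f(x)+\langle x^*,y-x\rangle-\psi_x(y-x),\qquad x\in V.$$
Then $f=\max\Phi$ on $V$. Fix $z\in V$, $h\in X$ and $\varepsilon>0$. Choose $m$ with $\tilde q_m(h)<\varepsilon$, and then $\rho>0$ such that $B(z,2\rho)\subset V$ and $2^{-m-2}r_m>3\rho$ on $B(z,2\rho)$. Let $y$ range over $B(z,\rho)$.

If $x\in B(z,2\rho)$, then $|\langle\psi_x'(y-x),h\rangle|\le\varepsilon$ by (7). For all other $x$ we have $\|y-x\|\ge\rho$. By (8) and (9), there is $t>0$, independent of such $x$, for which $\langle\psi_x'(y-x),h\rangle$ is within $\varepsilon$ of a $(32/t)$-Lipschitz function of $y$. Hence $\Phi$ is equi-T¹.

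*Step 5: compactness.* Let $S$ be the closure of $\Phi$ for pointwise convergence on $V$, and put $g_s:=s$. The set $S$ is compact and metrizable. Its members are concave $17$-Lipschitz minorants of $f$.

Fix $y$ and $h$. By Step 4 and the mean value theorem, the quotients $(s(y+th)-s(y))/t$ converge as $t\to0$, uniformly for $s\in\Phi$. They are then uniformly Cauchy on $S$. Their limit is continuous in $s$, hence linear in $h$ for every $s\in S$, and it is bounded by $17\|h\|$. Equicontinuity in $y$ passes from $\Phi$ to $S$. These facts give the joint continuity in (iii). ∎

**Remark.** By [2] (see also [3, Theorem 5]), these conditions are also equivalent to the directional submonotonicity of $\partial_Cf$ on $U$. Averaging along a dense sequence of directions is a classical way of obtaining Gâteaux smoothness [7].

A biorthogonal system $(x_\gamma,x_\gamma^*)$ is *fundamental* if the $x_\gamma$ span a dense subspace. Such systems exist in all weakly compactly generated spaces, hence in all separable and all reflexive spaces, and also in $\ell_\infty$ (see [4, 10]).

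**Theorem 5 (Necessity of separability)** *Let $X$ be nonseparable with a fundamental biorthogonal system. There is a Lipschitz function on $X$ that is directionally approximately convex at every point and is not lower-T¹ near $0$.*

**Proof.** After normalization, the system contains a subsystem $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma}$ of cardinality $\aleph_1$ with $\|x_\gamma\|=1$ and $\|x_\gamma^*\|\le M$. For every $d\in X$ we have $(\langle x_\gamma^*,d\rangle)_\gamma\in c_0(\Gamma)$, since this holds on a dense subspace. We regard $\Gamma$ as a subset of $[0,1]$.

On $\mathbb R^2$, with $m:=\max\{|a|,|b|\}$, define
$$\theta(a,b):=\max\{-ab,\,3m-2\}\ \text{ if }m<2,\qquad\theta(a,b):=3m-2\ \text{ if }m>1.$$
The formulas agree on the overlap. The function $\theta$ is $3$-Lipschitz for the maximum norm and convex in each variable. Also, $\theta+(a^2+b^2)/2$ is convex.

Apply Lemma 3 to the $\aleph_1$ pairs $i=(\alpha,\beta)$ with $\alpha<\beta$ in $\Gamma$, taking
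$$h_i:=\theta(x_\alpha^*,x_\beta^*),\qquad R_i:=1,\qquad r_i:=\beta-\alpha.$$
With $v:=x-y$, inequality (1) and the properties of $\theta$ give
$$D_{f_i}(x,y)\le\min\big\{6|\langle x_\alpha^*,v\rangle|,\ 6|\langle x_\beta^*,v\rangle|,\ M^2\|v\|^2/r_i\big\}.\tag{10}$$
Fix $d\in S_X$ and $\varepsilon>0$. The set $\Gamma_0:=\{\gamma:|\langle x_\gamma^*,d\rangle|\ge\varepsilon/12\}$ is finite. Let $v/\|v\|$ be within $\varepsilon/(12M)$ of $d$. If $\alpha$ or $\beta$ lies outside $\Gamma_0$, one of the first two bounds in (10) is at most $\varepsilon\|v\|$. For the finitely many other pairs, the third bound is at most $\varepsilon\|v\|$ once $\|v\|$ is small. So $f=\sup f_i$ is directionally approximately convex everywhere.

Suppose that $f=\sup\Phi$ on an open ball $V$ around $0$, with $\Phi$ equi-T¹. For each $\gamma$ there is an integer $n$ such that $B(0,1/n)\subset V$ and
$$|\langle\varphi'(x)-\varphi'(y),x_\gamma\rangle|\le1/4\quad\text{for all }\varphi\in\Phi,\ x,y\in B(0,1/n).$$
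Infinitely many $\gamma$ share the same $n$. Among them choose $\alpha<\beta$ so close that $B(p_i,r_i)\subset B(0,1/n)$ for $i=(\alpha,\beta)$.

Put $u:=r_i(x_\alpha+x_\beta)/2$. The mean value theorem gives $\Delta_u\varphi(p_i)\ge-r_i/4$ for all $\varphi\in\Phi$. Taking suprema, $\Delta_uf(p_i)\ge-r_i/4$. But $f=f_i$ on $B(p_i,r_i)$, so
$$\Delta_uf(p_i)=2r_i\,\theta(1/2,1/2)=-r_i/2,$$
a contradiction. ∎

## 4 Representation of lower semicontinuous approximately convex functions

We now require the derivatives to be equicontinuous in norm.

**Theorem 6 (Lower-C¹ representation)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous.*

(1) *Let $X$ be superreflexive or have a separable dual. If $f$ is approximately convex at each point of a ball around $x_0$, then $f$ is lower-C¹ near $x_0$.*

(2) *Let $X$ be superreflexive. If $f$ is uniformly approximately convex on a ball around $x_0$, then $f$ is uniformly lower-C¹ near $x_0$.*

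**Proof.** *Step 1: cut-off functions.* We construct an equi-C¹ family of functions $b_x:X\to[0,1]$, $x\in X$, with a common Lipschitz constant $L$, such that $b_x=0$ on $B(x,1)$ and $b_x=1$ outside $B(x,16)$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

If $X$ is superreflexive, we use an equivalent uniformly Fréchet differentiable norm [5, Chapter IV] and put $b_x:=\beta(\|\cdot-x\|)$. This family is uniformly equi-C¹.

If $X^*$ is separable, we use an equivalent norm that is C¹ away from $0$ [5, Chapter II], and a dense sequence $(x_i)$. Let $\mu_i$ be smooth on $\mathbb R^{i-1}$ and $1$-Lipschitz for the maximum norm, with $\min-1\le\mu_i\le\min$. Put
$$c_i(y):=\big(1-\beta(\|y-x_i\|-4)\big)\,\beta\big(\mu_i(\|y-x_1\|,\dots,\|y-x_{i-1}\|)\big),$$
omitting the second factor when $i=1$. The $c_i$ are C¹ and equi-Lipschitz. They form a locally finite family, because $c_i=0$ on $B(x_j,1)$ for $i>j$. Take $b_x:=1-c_i$, where $i$ is the first index with $\|x-x_i\|\le4$.

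*Step 2: minorants.* Let $W$ be an open ball of center $x_0$ and radius $R\le1$, inside the given ball, on which $f$ is bounded below and $D_f(x,y)\le\|x-y\|$. For $x\in W$ and $k\ge0$, put
$$\omega_k(x):=\sup\left\{\frac{D_f(x,y)}{\|x-y\|}:y\in W,\ 0<\|x-y\|\le2^{5-k}\right\}\le1,$$
$$\psi_x(y):=\sum_{k\ge0}2^{5-k}\omega_k(x)\,b_{2^kx}(2^ky).$$
For $x,y\in W$ we have
$$D_f(x,y)\le\psi_x(y)\le64\|x-y\|.\tag{11}$$
The first inequality comes from the term with $2^{4-k}<\|x-y\|\le2^{5-k}$. The second holds because the $k$-th term vanishes on $B(x,2^{-k})$.

The derivative of the $k$-th term has norm at most $32L\omega_k(x)$. It vanishes unless $2^{-k}\le\|y-x\|\le2^{4-k}$, which holds for at most five indices $k$. Since $\omega_k(x)\to0$, the function $\psi_x$ is C¹.

Fix $z\in W$ and $m$. The sums over $k\le m$ form an equi-C¹ family. A term with $k>m$ has zero derivative on $B(z,2^{-m})$ unless $\|x-z\|\le9\cdot2^{-m}$. For such $x$ and $k$, the numbers $\omega_k(x)$ tend uniformly to $0$ as $m\to\infty$, by approximate convexity at $z$. Thus $(\psi_x)_{x\in W}$ is equi-C¹ on $W$. In case (2), $\omega_k\to0$ uniformly on $W$, so the family is uniformly equi-C¹.

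By (2) and (11), the functions
$$\varphi_{x,x^*}:=f(x)+\langle x^*,\cdot-x\rangle-\psi_x,\qquad x\in W,\ x^*\in\partial_Cf(x),$$
are minorants of $f$ on $W$.

*Step 3: the supremum.* Let $V$ be the open ball of center $x_0$ and radius $R/8$. If $f\equiv+\infty$ on $V$, it is a supremum of constants there. Otherwise, fix $y\in V$ and put $m_K:=\inf_W(f+K\|\cdot-y\|)$. By lower semicontinuity, $m_K\to f(y)$ as $K\to\infty$.

Comparison with a point of $V\cap\operatorname{dom}f$ shows that, for large $K$, approximate minimizers lie in $B(y,R/2)$. Ekeland's principle and the Clarke sum rule (see [3, Section 2]) then give $x\in W$, $x^*\in\partial_Cf(x)$ and a subgradient $y^*$ of $K\|\cdot-y\|$ at $x$, with $\|x^*+y^*\|<1$. Hence $\langle x^*,y-x\rangle\ge(K-1)\|y-x\|$, and by (11),
$$\varphi_{x,x^*}(y)\ge f(x)+(K-65)\|y-x\|\ge m_{K-65}.$$
So $f=\sup\varphi_{x,x^*}$ on $V$. ∎

**Remark.** For continuous functions, assertion (2) is essentially contained in [6]. The functions $c_i$ are a variant of Fry's sup-partitions of unity [8, 1].

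## 5 Characterizations of superreflexive and Asplund spaces

In a space with poor smoothness, a smooth function can be kept from decreasing along some long path, as in the argument of Leach and Whitfield [12]. The two functions built below have a small convexity defect, yet they drop near the end of every such path. This forces their smooth minorants to be steep.

**Theorem 7 (Characterization of superreflexivity)** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is superreflexive;*

(ii) *every lower semicontinuous function that is uniformly approximately convex on a ball around $0$ is uniformly lower-C¹ near $0$;*

(iii) *every Lipschitz $f$ with $D_f(x,y)\le\|x-y\|^{5/4}$ on $X$ is uniformly lower-C¹ near $0$.*

**Proof.** In view of Theorem 6, only (iii) ⇒ (i) needs proof. Suppose $X$ is not superreflexive. By a theorem of James [11], for every finite totally ordered set $I$ there are vectors $x_i$ and functionals $x_i^*$, with $\|x_i\|\le1$ and $\|x_i^*\|\le2$, such that $\langle x_i^*,x_j\rangle$ equals $1$ if $j\ge i$ and $0$ otherwise. Taking differences, we associate with each interval $J\subset I$ a functional $J^*$ such that
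$$\|J^*\|\le4,\qquad\langle J^*,x_j\rangle=\mathbf 1_J(j).$$

*Step 1: a tree.* Fix $N,n\ge1$. Consider the tree of sequences of length at most $N$ with terms in $\{0,\dots,2^n-1\}$, ordered by extension. Write $t^-$ for the parent of $t$. The *leaves* are the sequences of length $N$.

Let $I$ be made of consecutive blocks: a copy $I_s$ of $\{0,\dots,2^n\}$ for each non-leaf $s$, and a last block consisting of the leaves in lexicographic order. Let $w_\ell$ be the vector attached to the leaf $\ell$. Let $M_t$ be the functional attached to the interval of leaves extending $t$.

Let $t$ be the child of $s$ with last term $k$, and work in the block $I_s$. Let $[a_j,b_j)$, $1\le j\le n$, be the dyadic intervals of lengths $2^n,\dots,2$ containing $k$, with midpoints $c_j$. Put $\epsilon_j:=1$ if $k<c_j$, and $\epsilon_j:=-1$ otherwise. Define
$$u_t:=\frac Nn\sum_{j=1}^n\epsilon_j(x_{a_j}-2x_{c_j}+x_{b_j}),\qquad Y_t:=\frac1N\{0,\dots,k\}^*.\tag{12}$$
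Every choice of signs occurs, and the $j$-th interval depends only on $\epsilon_1,\dots,\epsilon_{j-1}$.

The value of $\{0,\dots,k\}^*$ at $x_a-2x_c+x_b$ is $1$ for $k\in[a,c)$, $-1$ for $k\in[c,b)$, and $0$ otherwise. Hence $Y_t(u_t)=1$. Also, $|Y_t(u_{t'})|\le1$ if $t$ and $t'$ have the same parent, and $Y_t(u_{t'})=0$ if they do not.

For each leaf put $z_\ell:=w_\ell+\sum_{\emptyset\ne t\le\ell}u_t$. Let $P$ be the convex hull of $0$ and the $z_\ell$. The following relations hold at these points, hence on $P$:
$$M_t\ge0,\qquad M_\emptyset\le1,\qquad M_s=\sum_{t^-=s}M_t\ \ (s\text{ not a leaf}),\qquad Y_t\le M_{t^-}.\tag{13}$$

*Step 2: a function of small slope near $P$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0.6]$ and to $1$ on $[0.7,\infty)$. Put
$$g:=\frac1N\sum_{t\ne\emptyset}\chi(Y_t-0.2)\,\chi(M_t),\qquad\Omega:=\{x:d_P(x)<1/100\},$$
where $d_P$ is the distance to $P$.

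Let $x\in\Omega$ and take $p\in P$ with $\|x-p\|<1/100$. The term of index $t$ vanishes near $x$ unless $M_t(x)\ge0.6$ and $Y_t(x)\ge0.8$. Call such a node *active*. By (13), an active node satisfies
$$M_t(p)>0.56,\qquad M_{t^-}(p)>0.76.$$
Incomparable nodes satisfy $M_t(p)+M_{t'}(p)\le1$. So the active nodes form a chain, and there are at most $N$ of them.

Every active node except the last precedes or equals the parent of another active node. For such a node, $M_t(p)>0.76$, so $\chi(M_t)=1$ near $x$. Thus at most one factor $\chi(M_t)$ contributes a derivative to $g'(x)$. Since $\|Y_t\|\le4/N$ and $\|M_t\|\le4$, there is an absolute constant $c$ such that
$$\|g'\|\le c/N,\qquad\|g''\|\le c\quad\text{on }\Omega.$$

Set $h:=\max\{-g,\,200d_P-1\}$. Then $h=0$ near $0$, and $h(z_\ell)=-1$ for every leaf. Moreover, $h=200d_P-1$ wherever $d_P\ge1/200$.

As $\Omega$ is convex, $g|_\Omega$ has a nonnegative $(c/N)$-Lipschitz extension to $X$. Using it in place of $g$ leaves $h$ unchanged. Therefore $h$ has an absolute Lipschitz constant, and $D_h(x,y)\le(2c/N)\|x-y\|$.

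A segment of length at most $1/200$ lies either in $\Omega$ or in $\{d_P\ge1/200\}$, so on such a segment $D_h(x,y)\le c\|x-y\|^2$. Altogether, for all $x,y$,
$$D_h(x,y)\le400c\,\min\{\|x-y\|/N,\ \|x-y\|^2\}.$$

*Step 3: conclusion.* Apply Lemma 3 to these functions, indexed by $i=(N,n)$, with $R_i:=5N^2$ and $r_i:=1/N$. The resulting Lipschitz function satisfies
$$D_f(x,y)\le400c\sup_N\min\{\|x-y\|/N,\ 5N^3\|x-y\|^2\}\le800c\,\|x-y\|^{5/4}.$$
If (iii) holds, $f$ is uniformly lower-C¹ near $0$. Fix $N$ large. For each $n$, Lemma 3(b) provides $\varphi$ satisfying (3) with $\gamma=1/4$, where $\varphi'$ has a modulus of continuity $\sigma$ independent of $n$.

Starting at $0$ and at the root, add the terms of (12) one at a time. Choose each sign so that the derivative of $\varphi$ at the current point is nonnegative on the step. After $n$ steps a child is determined, and we continue in its block.

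After $Nn$ steps, each of length at most $4N/n$, we reach $z_\ell-w_\ell$ for some leaf $\ell$. Hence
$$-1=h_i(z_\ell)\ge\varphi(z_\ell)\ge-\tfrac14-4N^2\sigma(4N/n)-\tfrac14.$$
This is impossible for large $n$. ∎

A separable space with nonseparable dual has no C¹ *bump*, that is, no nonzero C¹ function with bounded support (see [12] and [5, Section II.5]). We use this fact in the following form.

**Maximum Principle:** *Let $Y$ be separable with $Y^*$ nonseparable. If $\varphi$ is C¹ on a neighborhood of the closed unit ball of $Y$, then $\sup_{S_Y}\varphi\ge\varphi(0)$.*

Indeed, otherwise compose $\varphi$ with a smooth function that vanishes on a neighborhood of $(-\infty,\sup_{S_Y}\varphi]$ but not at $\varphi(0)$. Extending the result by zero outside the ball gives a bump.

**Theorem 8 (Characterization of separable Asplund spaces)** *On every non-Asplund space there is a Lipschitz function that is approximately convex at every point and is not lower-C¹ near $0$. Consequently, the conclusion of Theorem 6(1) holds in a separable space if, and only if, the space is Asplund.*

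**Proof.** Let $Y\subset X$ be a separable closed subspace with nonseparable dual.

*Step 1: two increasing sequences.* Since $Y$ is not reflexive, some $y^{**}$ in the unit ball of $Y^{**}$ is at distance more than $1/2$ from $Y$. Let $F_k$ be increasing finite dimensional subspaces with dense union in $Y$. The norm of $y^{**}$ on $F_k^\perp$ is its distance to $F_k$. So there are $T_k\in F_k^\perp$ with $\|T_k\|\le2$ and $\langle y^{**},T_k\rangle<-1$. By Goldstine's theorem, there are $w_n\in Y$ with
$$\|w_n\|\le1,\qquad T_k(w_n)<-1\quad(k\le n).$$

Extend the $T_k$ to $X$ with the same norms, and subtract from them one of their weak* cluster points. This does not change them on $Y$, where they tend pointwise to $0$. Now $\|T_k\|\le4$ and $0$ is a weak* cluster point. Put
$$S_n:=\max_{k\le n}T_k,\qquad S:=\sup_kT_k\ge0,\qquad\tau:=\sup_k|T_k|,\qquad\nu_n:=S_{n+1}-S_n.$$
The $\nu_n$ are nonnegative and continuous, and so is their sum $S-S_1$. Hence $x\mapsto(\nu_n(x))_n$ is continuous into $\ell_1$.

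Choose $x_k^*$ in the unit ball of $X^*$ so that $p:=\sup_kx_k^*$ equals the norm on $Y$. Choose $1$-Lipschitz C¹ functions $p_n$ with
$$\max_{k\le n}x_k^*-2^{1-n}\le p_n\le\max_{k\le n}x_k^*-2^{-n}.$$
Let $\theta$ be nondecreasing, C¹ and $3$-Lipschitz, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. The functions $g_0:=0$ and $g_n:=\theta\circ p_n$ increase to $g:=\theta\circ p$.

The function $g$ is approximately convex at each $z$. Indeed, it differs from the convex function $\theta'(p(z))\,p$ by a function whose Lipschitz constant on $B(z,\delta)$ tends to $0$ with $\delta$.

*Step 2: the basic function.* Define, using summation by parts,
$$c(x,y):=\sum_{n\ge1}\big(g_n(y)-g_{n-1}(y)\big)S_n(x)=g(y)S(x)-\sum_{n\ge1}g_n(y)\nu_n(x).$$
The first expression shows that $c(\cdot,y)$ is convex and $4$-Lipschitz, and that $|c(x,y)|\le\tau(x)$. The second shows that $c(x,\cdot)$ is $9\tau(x)$-Lipschitz.

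Fix $z$. Since $S(z)\ge0$, the function $c(z,\cdot)$ is the sum of an approximately convex function and a C¹ function. The difference $c(x,y)-c(z,y)$ is convex in $x$. Its Lipschitz constant in $y$ is at most
$$3|S(x)-S(z)|+3\sum_n|\nu_n(x)-\nu_n(z)|,$$
which tends to $0$ as $x\to z$. By (1), $x\mapsto c(x,x)$ is approximately convex at $z$.

For $0<\eta\le1/108$, put
$$H(x,y):=\max\{c(x,y),\,2\tau(x)-12\eta\},\qquad h_\eta(x):=H(x,x).$$
When $\tau(x)\ge12\eta$, the value $H(x,y)$ does not depend on $y$. So $H$ is convex and $8$-Lipschitz in $x$, and $108\eta$-Lipschitz in $y$. Thus $h_\eta$ is $9$-Lipschitz, approximately convex everywhere and zero near $0$, and
$$D_{h_\eta}(x,y)\le216\eta\|x-y\|.$$

Apply Lemma 3 to the functions $h_{\eta_i}$, with $\eta_i\to0$, $r_i\to0$ and $R_i=2$. For each $\varepsilon>0$, all but finitely many $f_i$ satisfy $D_{f_i}(x,y)\le\varepsilon\|x-y\|$, and the remaining ones are approximately convex. Hence $f$ is approximately convex everywhere.

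*Step 3: conclusion.* If $f$ were lower-C¹ near $0$, then for some $\eta$ there would be a C¹ function $\varphi$ with $\varphi(0)>-\eta/8$, and with $\varphi\le h_\eta$ and $\|\varphi'\|\le1/4$ on $B(0,2)$.

Since $c_0$ has an equivalent C¹ norm, there is a C¹ function $\psi:c_0\to[0,1]$ with $\psi(0)=0$ and $\psi(u)=1$ for $\|u\|_\infty\ge\eta/4$. The Maximum Principle, applied on $Y$ to $y\mapsto\varphi(y)-\psi((T_ky)_k)$, gives $y\in S_Y$ with
$$\varphi(y)-\psi((T_ky)_k)>\varphi(0)-\eta/8.$$
Thus $\varphi(y)>-\eta/4$. As $\varphi(y)-\varphi(0)\le1/4$, we also have $\psi((T_ky)_k)<1$, so $\tau(y)<\eta/4$.

Choose $n$ with $p_n(y)\ge7/8$ and put $z:=y+\eta w_n$. Then $g_k(z)=1$ for $k\ge n$, $S_k(z)\le-3\eta/4$ for $k\le n$, and $\tau(z)\le5\eta$. It follows that $h_\eta(z)\le-3\eta/4$. But $\varphi(z)\ge\varphi(y)-\eta/4>-\eta/2$, a contradiction. ∎

**Remark.** A composition $g\circ F$, where $F$ is a C¹ map into a Banach space and $g$ is continuous and convex, is lower-C¹ near every point. This is because $g$ is locally a supremum of affine functions with bounded slopes. So the function of Theorem 8 is not such a composition near $0$.

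## 6 The case of a single smooth minorant

The preceding counterexamples use the equicontinuity of the representing family. For lower semicontinuous functions, even one smooth support may fail to exist.

**Theorem 9 (Failure of C¹ support and of C¹ extension)** *There is a closed subspace $E$ of $C[0,1]$, isometric to $\ell_2$, with the following property. Let $f:=-\|\cdot\|^2$ on $E$ and $f:=+\infty$ elsewhere. Then $f$ is lower semicontinuous and $D_f(x,y)\le\|x-y\|^2$, but no point $e_0\in E$ admits a C¹ function $\varphi$ on a neighborhood of $e_0$ in $C[0,1]$ with $\varphi\le f$ and $\varphi(e_0)=f(e_0)$.*

*In particular, the quadratic form $\|\cdot\|^2$ on $E$ has no C¹ extension to $C[0,1]$, even locally.*

**Proof.** *Step 1: the space.* Let $\mathcal T$ be the tree of finite sequences with terms in a countable dense subset of $S_{\ell_1}$. Let $E:=\ell_2(\mathcal T)$, with norm $|\cdot|$ and unit vectors $e_t$. Let $Z$ be the $\ell_1$-sum of copies $Z_s$ of $\ell_1$, $s\in\mathcal T$. For $t\ne\emptyset$, let $u_t\in Z_{t^-}$ be the copy of the last term of $t$, and put
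$$c_t:=\sum_{\emptyset\ne r\le t}(u_r-e_r)\in E\oplus Z.$$
Call a linear functional $\Lambda$ on $E\oplus Z$ *admissible* if $|\Lambda(e+z)|\le|e|+\|z\|_1$ for all $e,z$, and $|\Lambda(c_t)|\le7$ for all $t$. Let $\|x\|$ be the supremum of $|\Lambda(x)|$ over all admissible $\Lambda$.

We claim that every $a\in E$ with $|a|\le1$, regarded as a functional on $E$, has an admissible extension. Put $m(t):=(\sum_{r\ge t}a_r^2)^{1/2}$. For each $s$, choose a child $s^+$ at which $m$ is largest, and call the other children *light*. A light child $t$ of $s$ satisfies $m(t)\le m(s)/\sqrt2$.

On $Z_s$, let $\Lambda$ be a functional of norm $|a_{s^+}|$ with $\Lambda(u_{s^+})=a_{s^+}$. Then $\Lambda(u_t-e_t)=0$ for $t=s^+$, while $|\Lambda(u_t-e_t)|\le2m(s)$ for a light child $t$ of $s$. After $j$ light steps along a branch, $m\le2^{-j/2}$. Hence
$$|\Lambda(c_t)|\le2\sum_{j\ge0}2^{-j/2}<7,$$
which proves the claim.

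The seminorm $\|\cdot\|$ therefore equals $|\cdot|$ on $E$, is at most $\|\cdot\|_1$ on $Z$, and satisfies $\|c_t\|\le7$. Take the quotient by its kernel and complete. The resulting space is separable, so it embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. The lower semicontinuity of $f$ and the bound on $D_f$ are immediate.

*Step 2: absence of supports.* Suppose $\varphi$ exists. After a translation and the addition of a continuous affine function, we may assume $e_0=0$. Choose $\rho>0$ and $L$ such that $\varphi$ is defined and $L$-Lipschitz on a neighborhood of $B(0,3\rho)$.

Let $N\ge49$ and $d:=\rho/\sqrt N$. For nodes $t$ of length at most $N$, put
$$y_t:=d\sum_{\emptyset\ne r\le t}u_r=d\sum_{\emptyset\ne r\le t}e_r+d\,c_t.$$
Then $\|y_t\|\le2\rho$.

Apply the Maximum Principle on $Z_s=\ell_1$ to $z\mapsto\varphi(y_s+dz)$. By density, each node $s$ of length less than $N$ has a child $t$ with $\varphi(y_t)>\varphi(y_s)-d/N$. After $N$ steps we reach a node $t$ with $\varphi(y_t)>-d$.

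The point $e:=d\sum_{\emptyset\ne r\le t}e_r$ lies in $E$, has norm $\rho$, and is within $7d$ of $y_t$. Hence
$$-\rho^2=f(e)\ge\varphi(e)\ge-(1+7L)\rho/\sqrt N.$$
This is false for large $N$. ∎

**Remark.** The earlier counterexamples to smooth extension from a subspace, due to Zizler [18] and to Aron and recalled in [1, Section 1], concern the extension of Gâteaux smooth norms or extensions with a locally Lipschitz derivative. Theorem 9 shows that the separability of the dual cannot be dropped from the C¹ extension theorem of [1]. The distinction between $s^+$ and the light children is the heavy path decomposition of Sleator and Tarjan [16].
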